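# CLEAR: Clustering of High-Dimensional Gaussian Mixtures and Its Equivalence to Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** High-dimensional clustering is usually analyzed one algorithm and one structural assumption at a time. This paper gives a general reduction for mixtures of $K$ Gaussians with an unknown common covariance matrix. A procedure called CLEAR turns unlabeled observations into data from a Gaussian linear regression whose coefficients span the discriminant subspace. The dimension and the covariance matrix are arbitrary, and any regression method can be applied to the output.

A reverse transformation shows that nothing is lost. On any parameter space where the discriminant subspace can be estimated at rate $o(n^{-1/4})$, the mixture and the regression solve the same decision problems at the same sample sizes, including the leading constant. The threshold $n^{-1/4}$ is sharp. For two classes, clustering at separation $\Delta$ is equivalent to supervised classification at an explicit smaller separation. As applications, the rate $s\log p/n$ for sparse discriminant vectors is attained with no condition on the covariance matrix, and in polynomial time on the parameter space of Cai, Ma and Zhang, without their requirement $n\gg s^{12}\log p$.

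*Keywords and phrases:* Asymptotic equivalence; Gaussian mixture model; High-dimensional data; Linear regression; Unsupervised learning.

## 1. Introduction

Clustering and classification seek the same decision rule, and differ only in whether the training data carry labels. The standard model for comparing them is

$$\mathbb P(Y=k)=\omega_k,\qquad Z\mid Y=k\ \sim\ \mathcal N_p(\mu_k,\Sigma),\qquad k=1,\dots,K,\tag{1.1}$$

with unknown parameter $\theta=(\omega,\mu_1,\dots,\mu_K,\Sigma)$. Write $P_\theta$ for the law of $Z$ alone. The Bayes rule uses $Z$ only through $B^\top Z$, where the columns of $B$ are the discriminant vectors $\beta_k=\Sigma^{-1}(\mu_k-\mu_K)$, $k<K$. When $p$ is large, one places structure on $B$ and treats the remaining parameters as a nuisance.

For $K=2$ and an $s$-sparse discriminant vector, Cai, Ma and Zhang [10] proved that a penalized EM algorithm, CHIME, has excess mis-clustering error of the optimal order $s\log p/n$. This is also the rate with labels. Their analysis is specific to EM and to the $\ell_1$ penalty. It needs a large separation, bounded eigenvalues, and an initializer that is justified when $n\gg s^{12}\log p$. Their Remark 4 asks what sample size is really required.

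Behind that result lies a broader question. Is the agreement between the supervised and unsupervised rates special to sparsity, and what exactly is lost with the labels? We answer it by identifying the supervised experiment to which unlabeled data correspond.

Let $D=(I(Y=1),\dots,I(Y=K-1))^\top$, and put $\bar\omega=\mathbb ED$, $\mu=\mathbb EZ$ and $S=\mathrm{Cov}(Z)$. The best predictor and the best linear predictor of $D$ are

$$\pi(Z)=\mathbb E[D\mid Z],\qquad \lambda(Z)=\bar\omega+\Gamma^\top(Z-\mu).$$

Denote their error covariances by $N=\mathrm{Cov}(D-\pi(Z))$ and $L=\mathrm{Cov}(D-\lambda(Z))$. The matrices $\Gamma$ and $B$ have the same column space. Let $Q_\theta$ be the law of $(x,y)$ in the Gaussian linear regression

$$x\sim\mathcal N_p(\mu,S),\qquad y\mid x\ \sim\ \mathcal N_{K-1}\big(\bar\omega+\Gamma^\top(x-\mu),\ L(L-N)^{-1}L\big).\tag{1.2}$$

Our main result is that samples from $P_\theta$ and from $Q_\theta$ can be converted into each other. It has three parts.

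1. Given one low-dimensional projection in which the classes differ, unlabeled data can be converted to regression data in polynomial time (Theorem 3.1). Any consistent regression method supplies such a projection without labels (Theorem 3.2). The noise then tends to that in (1.2).
2. If the discriminant subspace can be estimated at rate $o(n^{-1/4})$, the conversion works in both directions and loses an arbitrarily small fraction of the sample (Theorem 3.3). Every decision problem then has the same critical sample size in both experiments (Corollary 3.1).
3. The equivalence can fail at every rate of larger order than $n^{-1/4}$ (Theorem 3.4).

None of these statements restricts $p$, the eigenvalues of $\Sigma$, or the type of structure. We do assume that $K$ is fixed, that the weights are bounded below, and that the Mahalanobis separations are bounded above and below by arbitrary constants.

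The closest earlier results concern fixed dimension. O'Neill [19] and Ganesalingam and McLachlan [15], following Efron [13], computed the asymptotic efficiency of unlabeled observations for two classes. The factor $1-N/L$ implicit in (1.2) comes from that work. Radojičić, Nordhausen and Virta [21] made similar comparisons for projection pursuit. In high dimensions, [1, 9, 10, 11, 24] obtain rates for particular losses and parameter spaces. The use of regression for *supervised* discriminant analysis is classical; see [17] for the sparse case. The papers [20, 23] show that specific supervised estimators behave as they would in a simpler Gaussian model. Our results concern unlabeled data and hold for all procedures at once. They are modeled on the asymptotic equivalence theory of [7, 18], where an analogous threshold appears [8].

Section 2 describes the procedure, and Section 3 states the main theorems. Section 4 gives consequences for clustering. All proofs are in Section 5.

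## 2. Methodology

We write $|\cdot|$ for the Euclidean or Frobenius norm, TV for total variation distance and KL for Kullback–Leibler divergence. The notation $a\lesssim b$ means $a\le Cb$ for a constant $C$ that depends only on $K$ and on the constants declared fixed. No constant depends on $p$ or $\Sigma$, and the symbols $O_P$ and $o_P$ are uniform over the parameters under consideration. For a permutation $\sigma$ of the classes, $\theta^\sigma$ is the relabeled parameter.

### 2.1. The mixture model and the regression model

Put $M=(\mu_1-\mu_K,\dots,\mu_{K-1}-\mu_K)$, $V=\mathrm{Cov}(D)$ and $G=M^\top\Sigma^{-1}M$. Then $S=\Sigma+MVM^\top$, and the Woodbury identity gives

$$L=(V^{-1}+G)^{-1},\qquad \Gamma=S^{-1}MV=BL.$$

Let $\Delta_{kl}=|\Sigma^{-1/2}(\mu_k-\mu_l)|$ and $\Delta_{\min}=\min_{k\ne l}\Delta_{kl}$. For a known constant $\kappa\in(0,1)$, the class

$$\Theta(\kappa)=\{\theta:\ \Sigma\succ0,\ \omega_k\ge\kappa,\ \kappa\le\Delta_{kl}\le1/\kappa\ \text{ for all }k\ne l\}$$

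contains parameters of every dimension. We compare parameters of equal dimension by the affine invariant quantity

$$d(\theta,\theta')=|\omega'-\omega|+\max_k|\Sigma^{-1/2}(\mu_k'-\mu_k)|+|\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma^{-1/2}|.$$

For $\Xi\succeq0$, let $Q_{\theta,\Xi}$ be the Gaussian law with the mean and covariance of $(Z,D+\xi)$, where $\xi\sim\mathcal N(0,\Xi)$ is independent of $(Z,D)$. This is the regression (1.2) with noise covariance $L+\Xi$. Thus $Q_\theta=Q_{\theta,\Xi(\theta)}$, where

$$\Xi(\theta)=L(L-N)^{-1}L-L=(N^{-1}-L^{-1})^{-1}.$$

The inverses exist by Lemma 5.1.

A *pivot* is a $p\times q$ matrix $U$ of full column rank, with $1\le q\le K^2$. The vector $T=U^\top Z$ follows a $q$-dimensional model (1.1). We denote its parameter by $\theta_U$ and its matrix $G$ by $G_U$. The quality of a pivot is measured by

$$\varepsilon(U)^2=\tau(\theta)-\tau(\theta_U),\qquad \tau(\theta)=\mathrm{tr}(VG)=\sum_k\omega_k|\Sigma^{-1/2}(\mu_k-\mu)|^2.$$

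This quantity is invariant under relabeling and depends only on the column space of $U$. A rank-deficient matrix is always replaced by a basis of its column space, and the zero matrix by any nonzero vector.

The matrix $G-G_U$ is the Gram matrix of the residuals of the $\beta_k$ after projection on that space, in the inner product given by $\Sigma$. Since $B=\Gamma L^{-1}$ and $\Sigma\preceq S$, on $\Theta(\kappa)$ we have

$$\varepsilon(\hat\Gamma)\lesssim|S^{1/2}(\hat\Gamma-\Gamma)|\quad\text{for every }\hat\Gamma\in\mathbb R^{p\times(K-1)}.\tag{2.1}$$

Also, $\theta_U\in\Theta(\kappa/2)$ as soon as $\varepsilon(U)$ is below a constant.

### 2.2. A clustering procedure based on one E-step

An E-step replaces the missing label by its posterior mean. The posterior mean is shrunk, so its regression on $Z$ has the wrong coefficients. The bias is removed by inflating its nonlinear part. For a low-dimensional parameter $\vartheta$, with $\pi,\lambda,L,N$ computed under $\vartheta$, define

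$$f_\vartheta(t)=\lambda(t)+L(L-N)^{-1}\{\pi(t)-\lambda(t)\}.\tag{2.2}$$

**Lemma 2.1.** *Let $\theta,\theta_U\in\Theta(\kappa)$ and $y=f_{\theta_U}(U^\top Z)$. Then $y-D$ has mean zero, is uncorrelated with $(Z,D)$, and has covariance $\Xi(\theta_U)$.*

So $y$, which is computed without labels, has the second-order structure of a label observed with independent noise. Related linear corrections appear in FastICA [16] and in non-Gaussian component analysis [5]. A random rotation of the sample turns this agreement of moments into agreement of distributions. Random rotations serve a different reduction in [6].

---

**Algorithm 1.** **CL**ustering by one **E**-step **A**nd **R**egression (CLEAR)

**Inputs:** unlabeled observations $Z_1,\dots,Z_n$, a pivot $U$, and an integer $m<n$.

1. Fit a $q$-dimensional mixture $\hat\vartheta$ to $T_i=U^\top Z_i$, using the estimator of Lemma 5.2.
2. Set $y_i=f_{\hat\vartheta}(T_i)$.
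3. Draw $O$ uniformly from the $n\times n$ orthogonal matrices with $O\mathbf 1=\mathbf 1$. Multiply the matrix with rows $(Z_i,y_i)$ on the left by $O$.

**Output:** the first $m$ rows, to be passed to any regression method.

---

**Remark 1.** For fixed $K$, the algorithm takes time polynomial in $n$ and $p$. To obtain a clustering rule from a regression estimate $\hat\Gamma$, take $U=\hat\Gamma$, repeat Step 1 on fresh data, and assign $z$ to the class with the largest fitted posterior probability at $U^\top z$.

## 3. Theoretical Analysis

### 3.1. Upper bounds

The first theorem shows that the output of CLEAR can be treated as a regression sample. The pivot need not be close to the discriminant subspace.

**Theorem 3.1.** *Fix $\kappa,\eta,\alpha\in(0,1)$. There are constants $A,c,n_0>0$, depending only on $(K,\kappa,\eta,\alpha)$, with the following property. Let $\theta,\theta_U\in\Theta(\kappa)$, $n\ge n_0$ and $m\le(1-\eta)n$. Let $\mathcal L$ be the conditional law of the output of Algorithm 1 given $(T_i,Y_i)_{i\le n}$. There is a relabeling $\sigma$, depending on these variables, such that with probability at least $1-\alpha$,*

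$$\mathcal L(E)\le A\,Q^{\otimes m}(E)\ \text{ for every event }E,\qquad\text{where }Q=Q_{\theta^\sigma,\,\Xi(\theta_U^\sigma)}.\tag{3.1}$$

*If $m\le cn$, then also $\mathrm{TV}(\mathcal L,Q^{\otimes m})\le\alpha$.*

*The same statements hold with $Q=Q_{\theta,0}$ and no pivot if Step 3 is applied to labeled pairs $(Z_i,D_i)$.*

Consequently, a regression method with failure probability at most $\gamma$ fails on the output with probability at most $\alpha+A\gamma$. Any guarantee that holds with probability tending to one carries over with its constants unchanged.

### 3.2. Initialization

Let $\Theta_n\subset\Theta(\kappa)$ be any sets of parameters of dimension $p_n$ that are closed under relabeling. Our only condition on them concerns regression.

**(C)** There are $m_n=o(n)$, $\varepsilon_n\to0$ and an estimator $\hat U$ with at most $K-1$ columns, based on $m_n$ observations from $Q_{\theta,\Xi}$, such that $\varepsilon(\hat U)=O_P(\varepsilon_n)$ uniformly over $\theta\in\Theta_n$ and over $\Xi$ in any bounded set.

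By (2.1), a bound on the prediction error suffices. For $s$-sparse discriminant vectors, (C) holds when $s\log p=o(n)$. It holds with $\varepsilon_n=o(n^{-1/4})$ when $s\log p=o(\sqrt n)$; see (5.4).

**Theorem 3.2.** *Fix $\delta>0$ and let $\theta\in\Theta(\kappa)$.*

*(a) Given a finite list $\mathcal U$ of pivots and $n$ unlabeled observations, one can select a member that minimizes $\varepsilon(U)^2$ up to an error $\delta$, with probability at least $1-2|\mathcal U|e^{-cn}$. The same holds for maximizing $\Delta_{\min}(\theta_U)$.*

*(b) Any procedure using $m$ labeled observations can be converted to one using $Cm$ unlabeled observations, with the following guarantee. If the first returns $\varepsilon(U)^2\le\delta$ with probability at least $1-\alpha$, the second returns $\varepsilon(U)^2\le2\delta$ with probability at least $1-\alpha-2e^{-m}$.*

*(c) Under (C), a pivot with at most $K-1$ columns and $\varepsilon(\hat U)=O_P(\varepsilon_n)$ can be obtained from $o(n)$ unlabeled observations.*

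**Remark 2.** Parts (b) and (c) enumerate labelings and take exponential time. This is the only step of our reductions that is not polynomial. The computational lower bounds in [11, 14] indicate that it cannot always be made efficient. It is unnecessary when a list of polynomial size contains a separating pivot, as in Theorem 4.1(b).

### 3.3. Lower bounds and equivalence

We now show that the regression (1.2) also reproduces the mixture, so that lower bounds transfer as well.

**Theorem 3.3.** *Assume (C) with $\varepsilon_n=o(n^{-1/4})$, and fix $\eta>0$. Let $(\mathsf A,\mathsf B)$ be either $(P,Q)$ or $(Q,P)$. There are Markov kernels $\mathsf K_n$, not depending on $\theta$, and distributions $\Lambda_{n,\theta}$ on parameters such that*

$$\sup_{\theta\in\Theta_n}\mathrm{TV}\Big(\mathsf K_n\,\mathsf A_\theta^{\otimes\lceil(1+\eta)n\rceil},\ \int\mathsf B_{\theta'}^{\otimes n}\,\Lambda_{n,\theta}(d\theta')\Big)\to0,\tag{3.2}$$

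*and $\min_\sigma d(\theta^\sigma,\theta')=O_P(n^{-1/2})$ under $\Lambda_{n,\theta}$.*

*If $G\succeq\kappa I$ on $\Theta_n$, as holds for $K=2$ after decreasing $\kappa$, then $\theta'$ can be taken to have exactly the same discriminant subspace as $\theta$.*

**Remark 3.** Statement (3.2) differs from equivalence in Le Cam's sense by the factor $1+\eta$ and the small shift from $\theta$ to $\theta'$. The last assertion makes the shift harmless for any bounded loss that depends only on the discriminant subspace. Risk bounds that hold uniformly over such shifts transfer with additive error $o(1)$. Examples are the level of a test that a variable is absent from the Bayes rule, the coverage of a confidence set for the discriminant direction, and the false discovery rate of a selection method.

For statements that hold with probability tending to one, the shift disappears altogether. A *problem* assigns to each $\theta\in\Theta_n$ a measurable set of acceptable answers, invariant under relabeling. Let $t_{\rm mix}$ be the infimum of those $t>0$ for which some procedure using $\lceil tn\rceil$ observations from $P_\theta$ answers acceptably with probability tending to one, uniformly over $\Theta_n$. Define $t_{\rm reg}$ in the same way with $Q_\theta$. Define $t^+_{\rm reg}$ by requiring success uniformly over $Q_{\theta,\Xi}$ with $|\Xi-\Xi(\theta)|\le\delta$, for some fixed $\delta>0$.

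**Corollary 3.1.** *Under (C), every problem satisfies $t_{\rm mix}\le t^+_{\rm reg}$. If in addition $\varepsilon_n=o(n^{-1/4})$, every problem satisfies*

$$t_{\rm mix}=t_{\rm reg}.$$

Sharp constants for estimation, thresholds for support recovery and detection boundaries are all of this form. The exponent $1/4$ cannot be lowered.

**Theorem 3.4.** *Let $\varepsilon_n\to0$ and $n\varepsilon_n^4\to\infty$. There are two-class parameter sets $\Theta_n$ satisfying (C) with this $\varepsilon_n$, and a problem for which $t_{\rm mix}<t_{\rm reg}$.*

The boundary case $\varepsilon_n\asymp n^{-1/4}$ is not treated here.

## 4. Applications to Clustering

### 4.1. The value of labels

Let $K=2$, so that $V,L,N,\Xi$ are scalars. Write $\Delta=\Delta_{12}$ and $\rho=1-N/L$. Define $\theta^\flat$ by keeping the weights, the overall mean $\mu$ and the total covariance $S$ of $\theta$, and multiplying $\mu_1-\mu_2$ by $\{V/(V+\Xi(\theta))\}^{1/2}$.

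**Corollary 4.1.** *The parameter $\theta^\flat$ has the same discriminant direction as $\theta$, and separation $\sqrt\rho\,\Delta$. Suppose that $\Delta$ and the pair of weights are constant on the sets $\Theta_n$, and that (C) holds with $\varepsilon_n=o(n^{-1/4})$. Then every problem has the same critical sample size for unlabeled data from $\theta$ as for labeled data from $\theta^\flat$.*

Removing the labels therefore multiplies the squared separation by $\rho$, whatever the dimension or the structure. For equal weights, $\rho\approx0.10$ at $\Delta=2$ and $\rho\approx0.36$ at $\Delta=3$ [13, 19].

### 4.2. Rates for the mis-clustering error

For a rule $\psi$, let $\mathcal R(\psi)=\min_\sigma\mathbb P(\psi(Z)\ne\sigma(Y))$, and let $\mathcal R_{\rm opt}$ be the Bayes error.

**Theorem 4.1.** *Fix $\alpha\in(0,1)$ and let $\theta\in\Theta(\kappa)$. The following bounds hold for all $n,s\ge1$ and $p\ge2$, with probability at least $1-\alpha$.*

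*(a) Suppose that the discriminant subspace lies in one of $J$ known subspaces of dimension at most $s$. There is a rule based on $n$ unlabeled observations with*

$$\mathcal R(\hat\psi)-\mathcal R_{\rm opt}\lesssim\frac{s+\log J}{n}.$$

*In particular, $s$-sparse discriminant vectors give the rate $s\log(ep/s)/n$ for every $\Sigma\succ0$.*

*(b) Suppose that $\|\beta_k\|_0\le s$, $\|\beta_k\|_1\le M_b$ and $M_0^{-1}I\preceq\Sigma\preceq M_0I$, for fixed $M_b$ and $M_0$. There is a rule computable in polynomial time with*

$$\mathcal R(\hat\psi)-\mathcal R_{\rm opt}\lesssim\frac{s\log p}{n}.$$

For $K=2$, the assumptions of (b) describe the parameter space of [10], with the separation bounded below by an arbitrary constant. Part (b) thus answers their Remark 4: on that space, their rate requires no condition on the sample size. It also proves the multi-class upper bound anticipated in their Section 7. The $\ell_1$ bound is used only to find a pivot quickly.

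## 5. Proofs

Let $e_k$ be the value of $D$ when $Y=k$, so that $e_K=0$. We repeatedly use the following coordinates. Whiten $Z-\mu_K$ by $\Sigma$, and split it along the column space of $\Sigma^{1/2}U$ and its orthogonal complement. This gives an invertible affine map $Z\mapsto(T,W)$ with

$$W=FD+g,\qquad F^\top F=G-G_U,\qquad |F|\lesssim\varepsilon(U),\tag{5.1}$$

where $g\sim\mathcal N(0,I)$ is independent of $(T,D)$. We also standardize $T$ to have mean zero and covariance $I$.

These coordinates depend on $\theta$ and are used only in the analysis. This is legitimate because left multiplication of a data matrix by $H$ commutes with affine maps of its rows whenever $H\mathbf 1=\mathbf 1$.

### 5.1. Technical lemmas

**Lemma 5.1.** *On $\Theta(\kappa)$, the matrices $L$, $N$, $L-N$ and $\Xi$ are Lipschitz functions of $(\omega,G)$, with eigenvalues bounded above and away from zero. If $d=d(\theta,\theta')$ is below a constant, then*

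$$\mathrm{KL}(P_{\theta'},P_\theta)+\mathrm{KL}(Q_{\theta'},Q_\theta)\lesssim d^2.\tag{5.2}$$

*If $\theta$ is moreover standardized and of dimension at most $K^2$, then $|f_{\theta'}(t)-f_\theta(t)|\lesssim(1+|t|)d$.*

*Proof.* Given $Y=k$, the vector of log-likelihood ratios against class $K$ has law $\mathcal N(Ge_k-\mathrm{diag}(G)/2,\,G)$. The posterior $\pi$ is a function of this vector and of $\omega$ with bounded first and second derivatives. The Gaussian expectation of such a function is Lipschitz in the mean and covariance, by Gaussian interpolation. Hence $N$ is Lipschitz in $(\omega,G)$, and so is $L=(V^{-1}+G)^{-1}$.

All posterior probabilities are positive, so $N\succ0$. Next, $L-N=\mathrm{Cov}(\pi-\lambda)$. If $a^\top(\pi-\lambda)=0$ almost surely, the affine function $a^\top\lambda$ is bounded and so equals a constant $b$. Then $\sum_k\omega_k(a^\top e_k-b)\phi_k\equiv0$, where the $\phi_k$ are the component densities. These are linearly independent, so $a=0$. Thus $L-N\succ0$. The set of possible $(\omega,G)$ is compact, which gives the uniform bounds.

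The labeled laws have divergence $O(d^2)$, which bounds the first term of (5.2). For the second, $Q_\theta$ is the law of $(\mu_K+M\tilde D+\zeta,\ \tilde D+\xi)$, with independent $\tilde D\sim\mathcal N(\bar\omega,V)$, $\zeta\sim\mathcal N(0,\Sigma)$ and $\xi\sim\mathcal N(0,\Xi(\theta))$. Since $|G'-G|\lesssim d$, the chain rule bounds the divergence of the joint laws of $(\tilde D,x,\xi)$ by $O(d^2)$.

The last claim follows from (2.2), because $\lambda$ and the log posterior odds are affine in $t$ with coefficients that are smooth in $\theta$. ∎

*Proof of Lemma 2.1.* Compute $\pi,\lambda,L,N$ under $\theta_U$, and let $R=\pi(T)-\lambda(T)$. Both $R$ and $D-\lambda(T)$ are centered and uncorrelated with $T$. Moreover,

$$\mathrm{Cov}(R)=\mathrm{Cov}(R,D)=L-N,\qquad\mathrm{Cov}(D-\lambda(T),D)=L.$$

It follows that $y-D=L(L-N)^{-1}R-(D-\lambda(T))$ is centered, is uncorrelated with $(T,D)$, and has covariance $L(L-N)^{-1}L-L$. By (5.1), it is uncorrelated with $Z$ as well. ∎

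The next lemma is a standard fact about mixtures in fixed dimension. The use of the Hilbert basis theorem follows [2].

**Lemma 5.2.** *In dimension $q\le K^2$, there is a polynomial-time estimator based on $n$ unlabeled observations with $\min_\sigma d(\vartheta^\sigma,\hat\vartheta)=O_P(n^{-1/2})$ for $\vartheta\in\Theta(\kappa)$. The functionals $\tau$ and $\Delta_{\min}$ have uniformly consistent estimators even when the lower bound on the separations is dropped.*

*Proof.* Let $\mathcal K$ be the set of parameters in $\Theta(\kappa)$ with overall mean zero and total covariance $I_q$. Define $\bar{\mathcal K}$ in the same way without the lower bound on the separations. Both sets are compact, since $(1+\tau)^{-1}I\preceq\Sigma\preceq I$.

The moment generating function is $e^{t^\top\Sigma t/2}\sum_k\omega_ke^{t^\top\mu_k}$. Its growth determines $\Sigma$, and it then determines the mixing measure. So the law determines $\tau$ and $\Delta_{\min}$ on $\bar{\mathcal K}$, and it determines $\vartheta$ up to relabeling on $\mathcal K$. If the derivative of the generating function in a direction $(\dot\omega,\dot\mu,\dot\Sigma)$ vanishes at a point of $\mathcal K$, then

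$$\sum_k\big(\dot\omega_k+\omega_kt^\top\dot\mu_k+\omega_kt^\top\dot\Sigma t/2\big)e^{t^\top\mu_k}\equiv0.$$

The $\mu_k$ are distinct, so each polynomial coefficient vanishes and the direction is zero.

Moments are polynomials in $\vartheta$. Apply the Hilbert basis theorem to the ideals generated by their differences and by their directional derivatives. It shows that the moment tensors $\mathbf m(\vartheta)$ up to some finite order already have both identification properties. By compactness, $\tau$ and $\Delta_{\min}$ are uniformly continuous functions of $\mathbf m$ on $\bar{\mathcal K}$. Also,

$$\min_\sigma d(\vartheta^\sigma,\vartheta')\lesssim|\mathbf m(\vartheta)-\mathbf m(\vartheta')|\qquad\text{on }\mathcal K.$$

Indeed, a sequence of pairs violating this bound would, after relabeling and passing to a subsequence, converge to a common point. Its normalized differences would give a null direction of the derivative there.

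Now standardize the sample by its own mean and covariance, match its moments over an $n^{-1/2}$-net of $\mathcal K$ or $\bar{\mathcal K}$, and transform back. The sample standardization agrees with the population one up to a rotation and an error $O_P(n^{-1/2})$. Both sets and the Frobenius norm are invariant under rotations. Chebyshev's inequality completes the proof. ∎

The next argument is the conditioning method of Diaconis and Freedman [12]. For $v\in\mathbb R^r$, let $\chi(v)\in\mathbb R^{r'}$ list the entries of $v$ and the upper triangular entries of $vv^\top-I$.

**Lemma 5.3.** *Fix $r,x,\eta,\alpha$. Let $\mathbf v$ be a deterministic $n\times r$ matrix whose rows satisfy $|\sum_i\chi(v_i)|\le x\sqrt n$, and let $O$ be as in Algorithm 1. For $n\ge n_0$ and $m\le(1-\eta)n$, the first $m$ rows of $O\mathbf v$ have a density at most $A$ with respect to $\mathcal N(0,I_r)^{\otimes m}$. If $m\le cn$, the total variation distance between the two laws is at most $\alpha$. The constants depend only on $(r,x,\eta,\alpha)$.*

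*Proof.* Let $g_1,g_2,\dots$ be independent standard normal vectors, and let $q_\nu$ be the density of $X_\nu=\sum_{i\le\nu}\chi(g_i)$. It is a normal–Wishart density, so it is bounded and continuous for large $\nu$.

The local limit theorem [3, Theorem 19.1] applies to i.i.d. centered vectors with nonsingular covariance whose sums eventually have a bounded density. It states that $\nu^{r'/2}q_\nu(\sqrt\nu\,\cdot)$ converges uniformly to the corresponding Gaussian density.

The orthogonal matrices fixing $\mathbf 1$ preserve the law of $(g_1,\dots,g_n)$ and act transitively on each level set of $X_n$. Hence $O\mathbf v$ has the conditional law of $(g_1,\dots,g_n)$ given $X_n=z$, where $z=\sum_i\chi(v_i)$. By Bayes' formula, the required density is

$$q_{n-m}(z-X_m)\,/\,q_n(z).\tag{5.3}$$

The formula holds for every $|z|\le x\sqrt n$, not merely for almost every such $z$, because both measures are weakly continuous in $z$ there.

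The numerator of (5.3) is $\lesssim(\eta n)^{-r'/2}$ and the denominator is $\gtrsim n^{-r'/2}$. This proves the first claim. Along any sequence with $n\to\infty$ and $m/n\to0$, we have $X_m/\sqrt n\to0$ in probability, so (5.3) tends to one in probability. Scheffé's lemma gives the second claim. ∎

### 5.2. Proof of Theorem 3.1

Lemma 5.2 provides $\sigma$ with $d(\theta_U^\sigma,\hat\vartheta)=O_P(n^{-1/2})$. The moment bounds below hold simultaneously for all $K!$ relabelings, so we write $\theta$ for $\theta^\sigma$.

By Lemmas 2.1 and 5.1, the vector $(T,D,f_{\theta_U}(T))$ has bounded fourth moments, and its covariance has eigenvalues bounded above and away from zero. Let $v_i$ be its standardized copies. Let $\hat v_i$ be the result of applying the same affine standardization to $(T_i,D_i,y_i)$. Chebyshev's inequality gives $\sum_i\chi(v_i)=O_P(\sqrt n)$. Lemma 5.1 gives

$$\sum_i|\chi(\hat v_i)-\chi(v_i)|\lesssim d(\theta_U,\hat\vartheta)\sum_i(1+|T_i|)^2=O_P(\sqrt n).$$

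So $\hat{\mathbf v}$ satisfies the hypothesis of Lemma 5.3 with probability at least $1-\alpha$, for a suitable constant $x$.

By (5.1), $(Z_i,y_i)=a(\hat v_i)+(\zeta_i,0)$, where $a$ is an affine map. The $\zeta_i$ are i.i.d. centered Gaussian vectors, independent of all the $(T_i,Y_i)$. Since $O\mathbf 1=\mathbf 1$, the output rows are

$$a\big((O\hat{\mathbf v})_i\big)+\big((O\boldsymbol\zeta)_i,0\big),\qquad i\le m.$$

Given $O$ and the $(T_i,Y_i)$, the matrix $O\boldsymbol\zeta$ has the law of $\boldsymbol\zeta$.

If the $(O\hat{\mathbf v})_i$ were replaced by independent standard normal vectors, the output would be i.i.d. Gaussian with the first two moments of $(Z,f_{\theta_U}(T))$. By Lemma 2.1, that law is $Q^{\otimes m}$. Domination and total variation bounds are preserved by Markov kernels, so Lemma 5.3 proves both claims.

For labeled data, use the same argument with $v_i=\hat v_i=V^{-1/2}(D_i-\bar\omega)$. ∎

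### 5.3. Proof of Theorem 3.2

(a) By Lemma 5.2, a block of $n_1=n_1(K,\kappa,\delta)$ observations estimates $\tau(\theta_U)$ within $\delta/2$ with probability at least $3/4$. By Hoeffding's inequality, the median over $\lfloor n/n_1\rfloor$ blocks fails with probability at most $2e^{-cn}$. Take a union bound and select the largest estimate. The proof for $\Delta_{\min}$ is the same.

(b) Run the labeled procedure on all $K^m$ labelings of $m$ observations, with one random seed. One of these labelings is correct. Apply (a) to the resulting list, using $(1+\log K)m/c$ fresh observations.

(c) We may assume $m_n\to\infty$. Apply Step 3 to $2m_n$ labeled pairs, and then the estimator of (C). By Theorem 3.1, this labeled procedure achieves $\varepsilon=o_P(1)$. Part (b), with $\delta$ small, then uses $O(m_n)$ unlabeled observations to find $U$ such that $\theta_U\in\Theta(\kappa/2)$ with probability tending to one.

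Run Algorithm 1 with this pivot on $2m_n$ fresh observations, and apply the estimator of (C) again. The matrices $\Xi(\theta_U^\sigma)$ are bounded, so (3.1) gives $\varepsilon(\hat U)=O_P(\varepsilon_n)$. ∎

### 5.4. Proof of Theorem 3.3

The idea is that in both experiments $W$ follows nearly the same linear model, given a few observed columns. A matrix with orthonormal rows can exchange one set of columns for the other.

For a low-dimensional parameter $\vartheta$ and $w=(t,y)$, define the affine map

$$h_\vartheta(w)=\lambda(t)+(L-N)L^{-1}\{y-\lambda(t)\}.$$

Then $h_\vartheta(t,f_\vartheta(t))=\pi_\vartheta(t)$. For nearby $\vartheta'$, Lemma 5.1 gives $|h_{\vartheta'}(w)-h_\vartheta(w)|\lesssim(1+|w|)\,d(\vartheta,\vartheta')$.

**Lemma 5.4.** *Let $\theta$ and $\vartheta=\theta_U$ belong to $\Theta(\kappa)$, and put $\varepsilon=\varepsilon(U)$.*

*(i) Under $P_\theta$, for every $t$, the law of $W$ given $T=t$ is within squared Hellinger distance $O(\varepsilon^4)$ of $\mathcal N(F\pi_\vartheta(t),I)$.*

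*(ii) The law $Q_\theta$ is within squared Hellinger distance $O(\varepsilon^4)$ of the law under which $w=(T,y)\sim Q_\vartheta$ and $W\mid w\sim\mathcal N(Fh_\vartheta(w),I)$.*

*Proof.* (i) Let $\pi_1,\dots,\pi_K$ be the posterior probabilities at $t$, and put $a_k=F(e_k-\pi_\vartheta(t))$. The $\chi^2$ divergence of the conditional law from the stated Gaussian is

$$\sum_{k,l}\pi_k\pi_l\big(e^{a_k^\top a_l}-1\big).$$

The linear term vanishes because $\sum_k\pi_ka_k=0$. The remainder is $O(\varepsilon^4)$.

(ii) By Lemma 5.1, $|\Xi(\theta)-\Xi(\vartheta)|\lesssim\varepsilon^2$. Replacing $Q_\theta$ by $Q_{\theta,\Xi(\vartheta)}$ therefore costs $O(\varepsilon^4)$.

By Lemma 2.1, the latter law has the first two moments of $(T,W,f_\vartheta(T))$ under $P_\theta$. For that vector,

$$W-Fh_\vartheta(w)=F(D-\pi_\vartheta(T))+g$$

is centered, is uncorrelated with $w$, and has covariance $I+FN_\vartheta F^\top$. So under $Q_{\theta,\Xi(\vartheta)}$ we have $w\sim Q_\vartheta$ and $W\mid w\sim\mathcal N(Fh_\vartheta(w),\,I+FN_\vartheta F^\top)$. Replacing this covariance by $I$ costs $O(|F|^4)$. ∎

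**Lemma 5.5.** *Let $X\in\mathbb R^{n'\times r}$ and $X_*\in\mathbb R^{n\times r}$, with $n'\ge n+r$ and $X_*^\top X_*\preceq X^\top X$. There is $H\in\mathbb R^{n\times n'}$ with $HH^\top=I_n$ and $HX=X_*$.*

*Proof.* Append to $X_*$ the rows of $(X^\top X-X_*^\top X_*)^{1/2}$, and then zero rows, to get an $n'\times r$ matrix. It has the same Gram matrix as $X$, so it equals $OX$ for an orthogonal $O$. Take the first $n$ rows of $O$. ∎

We now prove the theorem.

*Step 1: the pivot.* Spend $o(n)$ observations on a pivot, using Theorem 3.2(c) if $\mathsf A=P$ and condition (C) if $\mathsf A=Q$. Condition on it. Outside an event of vanishing probability, $\varepsilon=\varepsilon(U)$ is bounded by a deterministic sequence that is $o(n^{-1/4})$, and $\vartheta=\theta_U\in\Theta(\kappa/2)$. There remain $n'\ge(1+\eta/2)n$ fresh observations.

For a matrix $\mathbf w$ with rows $w_i$, let $\mathsf G(\mathbf w)$ be the law of independent vectors $W_i\sim\mathcal N(Fh_\vartheta(w_i),I)$.

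*Step 2: the input.* We construct observed rows $w_i$ and an estimate $\hat\vartheta$ with $\delta:=d(\vartheta,\hat\vartheta)=O_P(n^{-1/2})$. They will be such that, up to $o(1)$ in total variation, the $W_i$ have conditional law $\mathsf G(\mathbf w)$.

If $\mathsf A=Q$, put $w_i=(T_i,y_i)$ and apply Lemma 5.4(ii), noting that $n\varepsilon^4\to0$. The parameter $\vartheta$ is a smooth function of the first two moments of $w$. Indeed, $\bar\omega=\mathbb Ey$, the matrix of mean differences is $\mathrm{Cov}(T,y)V^{-1}$, and the remaining parameters follow from the mean and covariance of $T$. Sample moments therefore give $\hat\vartheta$.

If $\mathsf A=P$, obtain $\hat\vartheta$ from Lemma 5.2 and put $w_i=(T_i,f_{\hat\vartheta}(T_i))$. Condition on the $T_i$. This fixes the relabeling $\sigma$, and we rename $\theta^\sigma$ as $\theta$. Apply Lemma 5.4(i). Then replace the means $F\pi_\vartheta(T_i)$ by $Fh_\vartheta(w_i)$, at a divergence cost

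$$\lesssim\varepsilon^2\delta^2\sum_i(1+|T_i|)^2=o_P(1).$$

*Step 3: the kernel.* Generate $w_1^*,\dots,w_n^*$ independently as follows. If $\mathsf B=Q$, draw $w_i^*\sim Q_{\hat\vartheta}$. If $\mathsf B=P$, draw $T_i^*\sim P_{\hat\vartheta}$ and put $w_i^*=(T_i^*,f_{\hat\vartheta}(T_i^*))$.

Let $X=[\mathbf 1,\mathbf w]$ and $X_*=[\mathbf 1,\mathbf w^*]$. By Lemma 2.1, both $X^\top X/n'$ and $X_*^\top X_*/n$ are within $o_P(1)$ of the second moment matrix of $(1,w)$ under $Q_\vartheta$. That matrix is uniformly positive definite. Since $n'\ge(1+\eta/2)n$, Lemma 5.5 applies with probability tending to one. It gives $H$ as a measurable function of $(\mathbf w,\mathbf w^*)$.

Multiply the input feature matrix on the left by $H$. Output the result, together with the response columns of $\mathbf w^*$ if $\mathsf B=Q$. On the exceptional events, the output is arbitrary.

The $T$ coordinates of the output are those of $\mathbf w^*$. Since $h_\vartheta$ is affine, $HX=X_*$ and $HH^\top=I$, multiplication by $H$ maps $\mathsf G(\mathbf w)$ exactly to $\mathsf G(\mathbf w^*)$.

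*Step 4: the output.* Let $\theta'$ be the parameter under which $(T,Y)$ follows $\hat\vartheta$ and $W=FD+g$ as in (5.1). Then $d(\theta,\theta')=\delta$.

In $\mathsf G(\mathbf w^*)$, replace $h_\vartheta$ by $h_{\hat\vartheta}$. Given $\hat\vartheta$, the divergence cost is $O(n\varepsilon^2\delta^2)=o_P(1)$. The resulting rows are i.i.d. with exactly the approximating law that Lemma 5.4 associates with $\mathsf B_{\theta'}$. A last application of that lemma, at cost $O(n\varepsilon^4)=o(1)$, proves (3.2). Here $\Lambda_{n,\theta}$ is the law of $\theta'$, with $\theta'=\theta$ on the exceptional events.

*Step 5: preserving the subspace.* Suppose $G\succeq\kappa I$. Then $G_U\succeq\kappa I/2$ for large $n$, so $q=K-1$. The discriminant matrix $B_T$ of $\vartheta$ is then square with a bounded inverse. In the coordinates (5.1), the discriminant matrices of $\theta$ and $\theta'$ are

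$$\begin{pmatrix}B_T\\F\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}\hat B_T\\F\end{pmatrix},\qquad\text{with }|\hat B_T-B_T|\lesssim\delta.$$

In the definition of $\theta'$, replace $F$ by $FB_T^{-1}\hat B_T$. The two column spaces then coincide. The parameter moves by $O(\varepsilon\delta)=o_P(n^{-1/2})$, which by (5.2) does not affect (3.2). ∎

### 5.5. Proofs of Corollaries 3.1 and 4.1

For the first claim of Corollary 3.1, obtain a pivot from Theorem 3.2(c). By Lemma 5.1, $\Xi(\theta_U^\sigma)-\Xi(\theta^\sigma)=o_P(1)$ for every $\sigma$. Apply (3.1), and let $\alpha$ and $\eta$ be arbitrarily small.

For the second claim, apply Theorem 3.3 with $m=\lceil tn\rceil$ in place of $n$. For every event $E$,

$$\mathsf B_{\theta'}^{\otimes m}(E)\le\frac{m\,\mathrm{KL}(\mathsf B_{\theta'},\mathsf B_{\theta^\sigma})+\log2}{\log\{1/\mathsf B_{\theta^\sigma}^{\otimes m}(E)\}}.$$

Take $E$ to be the event that the answer is unacceptable for $\theta$. By (5.2), the numerator is $O_P(1)$ for the appropriate $\sigma$. A procedure that succeeds under $\mathsf B$ therefore succeeds after composition with the kernel. Use both directions and let $\eta\to0$.

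For Corollary 4.1, put $b=\{V/(V+\Xi)\}^{1/2}$. The discriminant vectors of $\theta$ and $\theta^\flat$ are both proportional to $S^{-1}M$. The map $y\mapsto\bar\omega+b(y-\bar\omega)$ takes $Q_\theta$ to $Q_{\theta^\flat,0}$. It preserves the ratio of explained variance to noise variance, so

$$V(\Delta^\flat)^2=\frac{V-L}{L+\Xi}=\rho\,\frac{V-L}{L}=\rho V\Delta^2.$$

The map is invertible and $b$ is known. The weight $\bar\omega$ takes at most two known values, and the data identify it with probability tending to one.

It remains to compare $Q_{\theta^\flat,0}$ with labeled data from $\theta^\flat$. One direction is the last part of Theorem 3.1. Conversely, under $Q_{\theta^\flat,0}$ we have $x\mid y\sim\mathcal N(\mu_2^\flat+M^\flat y,\Sigma^\flat)$. Draw labels $D_i^*$, fewer in number by a factor $1+\eta$, and use Lemma 5.5 to map $[\mathbf 1,\mathbf y]$ to $[\mathbf 1,\mathbf D^*]$. Then $(H\mathbf x,\mathbf D^*)$ is a labeled sample, up to an event of vanishing probability. Corollary 3.1 completes the proof. ∎

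### 5.6. Proof of Theorem 3.4

Write $\varepsilon=\varepsilon_n$ and $r=n^4$. Note that $\sqrt n=o(n\varepsilon^2)$. Let $X=2D-1$ be a uniform sign. For a unit vector $u\in\mathbb R^r$, define $Z=(T,W)$ by

$$T=X+\mathcal N(0,1),\qquad W=\varepsilon u\,(X-T/2)+\mathcal N(0,\,I-\varepsilon^2uu^\top/2),$$

with independent noises. Let $\Theta_n$ consist of these parameters and their relabelings. Here $S=\mathrm{diag}(2,I_r)$. The first coordinate is a pivot with $\varepsilon(U)^2=\varepsilon^2/(1-\varepsilon^2/2)$, so (C) holds.

Put

$$R(t)=\tanh t-t/2,\qquad a=\mathbb ER(T)^2>0,\qquad b=\mathbb E(\mathrm{sech}^2T-1/2)_+>0.$$

The problem is to output an orthogonal projection $\Pi$ of some rank $k\le n+1$ such that

$$r|\Pi u|^2\ge k+(a+b/2)\,n\varepsilon^2.$$

*The mixture.* Given $T_i$, the variable $\xi_i=u^\top W_i$ has mean $\varepsilon R(T_i)$ and variance $1+\varepsilon^2(\mathrm{sech}^2T_i-1/2)$. Let $\mathcal I=\{i:\mathrm{sech}^2T_i>1/2\}$. Let the rows of $H$ be the coordinate vectors indexed by $\mathcal I$ and the normalization of $(R(T_i)I(i\notin\mathcal I))_i$. Then $k=|\mathcal I|+1$, and

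$$|H\xi|^2=k+\varepsilon^2\sum_iR(T_i)^2+\varepsilon^2\sum_{i\in\mathcal I}(\mathrm{sech}^2T_i-1/2)+O_P(\sqrt n)=k+(a+b+o_P(1))\,n\varepsilon^2.$$

Let $\Pi$ project on the row space of $H\mathbf W$. The components of the $W_i$ orthogonal to $u$ are standard normal and independent of $H$. Hence $H\mathbf W\mathbf W^\top H^\top/r$ is within $O_P(\sqrt{n/r})$ of $I$ in operator norm, and

$$r|\Pi u|^2=r\,(H\xi)^\top(H\mathbf W\mathbf W^\top H^\top)^{-1}H\xi=|H\xi|^2+o_P(1).$$

This shows that $t_{\rm mix}\le1$.

*The regression.* Under $Q_\theta$,

$$2y-1-T/2=\varepsilon u^\top W/2+\mathcal N(0,v).$$

Here $v$ does not depend on $u$, and $v\to1/(4a)$ by Lemma 5.1.

Take the prior $u=g/|g|$ with $g\sim\mathcal N(0,I_r)$. Replacing $u$ by $g/\sqrt r$ changes the joint law of $g$ and the data by $o(1)$ in total variation. It changes $r|\Pi u|^2$ by a factor $1+O_P(r^{-1/2})$. With $m=\lceil tn\rceil$ observations, we then observe $z=Ag+\mathcal N(0,I_m)$, where

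$$A=\frac{\varepsilon\,\mathbf W}{2\sqrt{vr}},\qquad AA^\top=a\varepsilon^2(I+o_P(1)).$$

The posterior of $g$ is Gaussian with covariance at most $I$ and mean $\hat g=A^\top(I+AA^\top)^{-1}z$. Thus $|\hat g|^2=(ta+o_P(1))\,n\varepsilon^2$. For any data-dependent $\Pi$ of rank $k\le n+1$,

$$|\Pi g|^2\le|\hat g|^2+2|\langle\Pi\hat g,g-\hat g\rangle|+|\Pi(g-\hat g)|^2\le k+(ta+o_P(1))\,n\varepsilon^2.$$

Every procedure therefore fails when $ta<a+b/2$. Hence $t_{\rm reg}\ge1+b/(2a)>1$. ∎

### 5.7. Proof of Theorem 4.1

**Lemma 5.6.** *If $\theta,\theta_U\in\Theta(\kappa)$, the rule of Remark 1, fitted on $n$ fresh observations, has excess error $O_P(\varepsilon(U)^2+1/n)$.*

*Proof.* After relabeling, let $\delta=\varepsilon(U)+d(\theta_U,\hat\vartheta)$. We may assume that $\delta$ is small. Let $\ell_{kl}$ be the true log posterior odds of class $k$ against class $l$, and let $E_{kl}$ be the error in the fitted log odds. The difference of two posterior probabilities is at most $|\ell_{kl}|$. The excess error is therefore at most

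$$\sum_{k\ne l}\mathbb E\big[\,|\ell_{kl}|\,I(|\ell_{kl}|\le|E_{kl}|)\,\big].$$

Within each class, $(\ell_{kl},E_{kl})$ is jointly Gaussian. The first variable has bounded mean and standard deviation $\Delta_{kl}\in[\kappa,1/\kappa]$. By (5.1), the second has $L^2$ norm $O(\delta)$.

Write $E_{kl}=b\,\ell_{kl}+E'$ with $E'$ independent of $\ell_{kl}$. Then $|b|\lesssim\delta$ and $\mathbb EE'^2\lesssim\delta^2$. The indicator forces $|\ell_{kl}|\le2|E'|$, and $\ell_{kl}$ has a bounded density. Each term is thus $O(\delta^2)$. Lemma 5.2 completes the proof. ∎

The excess error is at most one. So we may assume that $n$ exceeds a large multiple of $s+\log J$ in (a), and of $s\log p$ in (b). Split the sample into three equal parts.

(a) Consider least squares over the union of the subspaces, with $m$ regression observations. Centering removes the intercept at the cost of one observation. Fix a sum of two of the subspaces, and suppose $m\ge C(s+x)$. Standard Wishart and $\chi^2$ bounds give two facts, outside an event of probability $O(e^{-x})$. On this sum, the sample covariance is within a factor two of $S$. The projection of the noise on the corresponding fitted space has squared norm $O(s+x)$.

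A union bound over the $J^2$ sums and the basic inequality for least squares now give

$$|S^{1/2}(\hat\Gamma-\Gamma)|^2\le C_\gamma\,\frac{s+\log J}{m}\tag{5.4}$$

with probability at least $1-\gamma$. This holds for any fixed $\gamma$, bounded $\Xi$ and $m\ge C_\gamma(s+\log J)$.

By Theorem 3.1 and (2.1), Step 3 followed by least squares is a labeled procedure with small $\varepsilon$. Theorem 3.2(b) therefore yields a pivot with $\theta_U\in\Theta(\kappa/2)$ from the first part of the sample. On the second part, run Algorithm 1 and then least squares. By (3.1), (5.4) and (2.1), $\varepsilon(\hat\Gamma)^2\lesssim(s+\log J)/n$. Apply Lemma 5.6 on the third part. Each step can be made to fail with probability at most $\alpha/3$.

(b) With $\beta_K=0$, every pair $k\ne l$ satisfies

$$\kappa^2\le(\beta_k-\beta_l)^\top(\mu_k-\mu_l)\le2M_b\|\mu_k-\mu_l\|_\infty.$$

So a single coordinate separates this pair by at least $\kappa_1=\kappa^2/(2M_b\sqrt{M_0})$ within-class standard deviations. Let $\mathcal U$ list all sets of at most $K(K-1)/2$ coordinates. Some member has $\Delta_{\min}(\theta_U)\ge\kappa_1$. Theorem 3.2(a) finds one with $\Delta_{\min}(\theta_U)\ge\kappa_1/2$ in polynomial time, using $O(\log p)$ observations.

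Now proceed as in (a), with the Lasso applied to each response in place of least squares. Under every relabeling, the columns of $\Gamma$ have at most $(K-1)s$ nonzero entries, and $S$ has eigenvalues bounded above and below. For such a Gaussian design, with bounded noise variance and $m\ge C_\gamma s\log p$, the Lasso with penalty of order $\sqrt{\log p/m}$ has squared $\ell_2$ error at most $C_\gamma s\log p/m$ with probability at least $1-\gamma$ [4, 22]. This bound replaces (5.4), and the rest of the argument is unchanged. ∎
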